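# Zero Drift of Shortest Random Tours in the Plane and the Carrier-Vehicle Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

This paper proves that the shortest tour through $n$ independent uniform points in a square of area $n$ has zero drift: as $n\to\infty$, the mean distance between points that are $m$ steps apart tends to a limit that is $o(m)$. For the Carrier-Vehicle Traveling Salesman Problem on such points, with fixed finite autonomy and $n\to\infty$, it follows that serving the targets in tour order yields an unbounded speed-up as the Vehicle becomes faster. This order nevertheless loses a constant factor whenever the Vehicle speed $V_v$ exceeds the Carrier speed $V_c$. The optimal time per target is asymptotic to $(2V_cV_v)^{-1/2}$ as $V_v\to\infty$.

*Key words:* traveling salesman problem; multi-vehicle systems; probabilistic analysis; route-first heuristics

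## 1. Introduction

A ship that carries a helicopter can serve many locations without sailing to any of them. The Carrier-Vehicle Traveling Salesman Problem (CVTSP) of Garone et al. (2010) models such missions. A slow Carrier moves freely in the plane and launches a fast Vehicle, which visits one target per flight and has limited autonomy. The goal is to serve all targets in minimum time.

Once the order of the targets is fixed, what remains is a convex program, the Carrier Vehicle Problem (CVP). This suggests a two-stage heuristic: take the order from the Traveling Salesman Problem (TSP), then solve the CVP. We ask how well this heuristic performs on large random instances.

The answer depends on the large-scale shape of the shortest tour. The Carrier can cut across a stretch of the tour that folds back on itself, but it must follow a stretch that advances steadily. On a square lattice, a shortest tour may run row by row, and the heuristic then gains nothing asymptotically from the Vehicle. Excluding such lanes for random points therefore takes more than the optimality of the tour.

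Garone et al. (2010, 2011) propose the two-stage heuristic and give a data-dependent worst-case bound. Exact methods are developed by Gambella et al. (2018), Poikonen and Golden (2020), and Erdoğan and Yıldırım (2021). The last of these papers starts its local search from the two-stage solution and exhibits a 20-target instance whose optimal order is not the tour order. Carlsson and Song (2018) show by continuous approximation that the gain from a drone is of the order of the square root of the speed ratio. Fan (2026) proves a limit theorem for the related covering routes.

Work on random tours has mostly concerned their length, from the theorem of Beardwood et al. (1959) to the convergence of the variance (Su 2026); see also Steele (1997). For the minimum spanning tree, both local statistics (Aldous and Steele 1992) and large-scale roughness (Aizenman et al. 1999) are understood, through a greedy structure that tours lack. Jacobsen et al. (2004) predict that the shortest tour resembles a dense polymer, in which case $m$ steps would cover a distance of order $\sqrt m$. We know of no earlier proof that this distance is $o(m)$.

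Our main contribution is such a proof, for uniform points in the plane and for all asymptotically shortest tours. We deduce that the two-stage heuristic has a limiting cost per target that tends to zero as the Vehicle becomes faster. We also show that this cost strictly exceeds the optimal one, and we find the exact constant in the square-root law. We obtain no rate in the $o(m)$ bound.

The proof first adapts the argument of Aizenman and Wehr (1990) for disordered spin systems (see also Dario et al. 2021) to show that the mean cost of inserting a fixed set of points converges. It then recovers the frequency of any subpath from four such costs, by splitting its points into pairs that relay a signal along the tour. These frequencies are rotation invariant in every large region, so lanes would have to cross. The strict gap uses planted configurations in the manner of Frieze and Pegden (2017).

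Section 2 states the results and collects structural properties. Section 3 treats the drift, Section 4 treats mission times, and Section 5 concludes.

## 2. Problem Definition and Structural Properties

### 2.1. Problem Definition

Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $V_c,\ V_v$ | Speeds of the Carrier and the Vehicle, $0<V_c<V_v$ |
| $a$ | Autonomy of the Vehicle, $0<a<\infty$ |
| $Q_n$ | The square $[0,\sqrt n]^2$ |
| $X_n$ | The targets $\sqrt n\,U_1,\dots,\sqrt n\,U_n$, with $U_i$ independent and uniform on $[0,1]^2$ |
| $p_o,\ p_f$ | Origin and destination, arbitrary points of $Q_n$ |
| $\Pi,\ \Pi_n$ | A unit-rate Poisson process in the plane, and $\Pi\cap Q_n$ |
| $L(X)$ | Length of a shortest tour on a finite set $X$ |

**Table 1** Notation

A sortie to a target $x_j$ has a take-off point $s_j$, a landing point $l_j$, and a duration $t_j\le a$, subject to
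$$\|s_j-l_j\|\le V_c\,t_j,\qquad \|s_j-x_j\|+\|x_j-l_j\|\le V_v\,t_j .$$
Between sorties, the Carrier transports the Vehicle. A sortie with $s_j=l_j=x_j$ takes no time, so the Carrier may visit a target itself.

Let $\mathrm{CVP}(x_0,\dots,x_m)$ be the minimum time to go from $x_0$ to $x_m$ while serving $x_1,\dots,x_{m-1}$ in this order. Let $t_n^*$ be the minimum time from $p_o$ to $p_f$ over all orders of $X_n$. For a tour $T$ on $X_n$, let $|T|$ be its length, and let $H(T)$ be the minimum time for an order obtained by opening $T$ at any edge.

**Definition 1.** Tours $T_n$ on $X_n$ are *asymptotically shortest* if $|T_n|=L(X_n)+o(n)$.

Since $L(X_n)$ is of order $n$, this means that the approximation ratio tends to one. The order of a shortest Hamiltonian path from $p_o$ to $p_f$ is an example.

**Theorem 1.** *There are constants $d_m$, $m\ge2$, with $d_m/m\to0$, such that almost surely every asymptotically shortest sequence $T_n=(x_1,\dots,x_n)$ satisfies*
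$$\frac1n\sum_{i=1}^n\|x_{i+m}-x_i\|\to d_m ,$$
*where indices are taken modulo $n$.*

**Theorem 2.** *There are constants $\kappa^*$ and $\kappa$, depending only on $V_c$, $V_v$, and $a$, such that almost surely $t_n^*/n\to\kappa^*$ and $H(T_n)/n\to\kappa$ for every asymptotically shortest sequence. Moreover,*

*(i) $\kappa\to0$ as $V_v\to\infty$, with $V_c$ and $a$ fixed;*

*(ii) $\kappa^*\sqrt{2V_cV_v}\to1$ in the same limit;*

*(iii) $\kappa^*<\kappa$ for all $0<V_c<V_v$ and $0<a<\infty$.*

### 2.2. Structural Properties

The first lemma shows that the CVP is nearly additive along the order.

**Lemma 1.** *The function $\mathrm{CVP}$ is continuous and invariant under translation and reversal. It lies between $\|x_m-x_0\|/V_c$ and $\sum_i\|x_i-x_{i-1}\|/V_c$, and*
$$0\le \mathrm{CVP}(x_0,\dots,x_i)+\mathrm{CVP}(x_i,\dots,x_m)-\mathrm{CVP}(x_0,\dots,x_m)\le aV_v/V_c .\tag{1}$$

*Proof.* Translating a target together with its sortie by a distance $\delta$ adds at most $2\delta/V_c$, which gives continuity. The invariances and the two bounds are immediate. The first inequality in (1) follows by concatenation. For the second, let the Carrier follow the path of the Vehicle on the sortie to $x_i$. □

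An *$m$-subpath* of a tour is a sequence $x_0,\dots,x_m$ of distinct consecutive points, in either direction. Its *shape* is $(x_1-x_0,\dots,x_m-x_0)\in\mathbb R^{2m}$. Let $S_f(T)$ be half the sum of a function $f$ over the shapes of all $m$-subpaths of $T$.

Fix $m\ge2$ and a continuous, compactly supported $f$ with $|f|\le1$. Each edge lies in at most $2m$ subpaths, so adding or deleting an edge changes $S_f$ by at most $m$. For $|h|\le1$, define
$$F_h(X)=\min_T\ \bigl(|T|+hS_f(T)\bigr).$$
Let $T_h(X)$ be a minimizer, chosen by a measurable translation-invariant rule. The letter $C$ denotes constants that may depend on $m$. The distance to an empty set means the diameter of the ambient square.

**Lemma 2.** *Let $T$ be a tour on a finite subset $X$ of a square of area $n$.*

*(i) Adding a point $y$ changes $F_h(X)$ by at most $2\,\mathrm{dist}(y,X)+C|h|$. Moving a point by $\delta$ changes it by at most $2\delta+C|h|$.*

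*(ii) Let $\Lambda$ be a square of side $s$, and let $r=\mathrm{dist}(\Lambda,X\setminus\Lambda)$. Then*
$$|F_h(X)-F_h(X\setminus\Lambda)-L(X\cap\Lambda)|\le16s+2r+C|h|\,\#(X\cap\Lambda).\tag{2}$$
*If $T$ is shortest, some tour $T'$ on $X\cap\Lambda$ contains all edges of $T$ with both ends in $\Lambda$ and satisfies $|T'|\le L(X\cap\Lambda)+19s+2r$.*

*(iii) The edges of $T$ longer than $R$ have total length at most $|T|-L(X)+C\sqrt{n|T|/R}$.*

*Proof.* Part (i) follows from the triangle inequality.

Part (ii) is the usual patching argument (Karp 1977). Cut each edge with exactly one end in $\Lambda$ where it meets $\partial\Lambda$. This gives an inner and an outer family of paths with ends on $\partial\Lambda$. To either family, add $\partial\Lambda$ and a second copy of every other arc between consecutive ends. The result is connected and has even degrees. Shortcutting Euler circuits gives tours $T'$ on $X\cap\Lambda$ and $T''$ on $X\setminus\Lambda$ that keep all uncut edges, with $|T'|+|T''|\le|T|+16s$. Conversely, any tours on the two sets can be merged at cost at most $2r+3s$. Both operations change at most $C\,\#(X\cap\Lambda)$ edges between the outer tour and the full tour. The two assertions follow.

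For (iii), recall that any $j$ points of the square have a tour of length at most $C\sqrt{nj}$ (Few 1955). Delete the long edges, of which there are at most $|T|/R$. Then reconnect as above, with a short tour through their ends in the role of $\partial\Lambda$. □

The next lemma is the martingale argument of Rhee and Talagrand (1987).

**Lemma 3.** *Let $G$ be a measurable function of finite sets with $|G(X\cup\{y\})-G(X)|\le C(1+\mathrm{dist}(y,X))$ in every $Q_n$. Then $G(X_n)-\mathbb EG(\Pi_n)=o(n)$ almost surely, and $G(\Pi_n)-\mathbb EG(\Pi_n)=o(n)$ in probability.*

*Proof.* The mean distance from a point of $Q_n$ to $j$ uniform points is at most $C\sqrt{n/(j+1)}$. If the targets are revealed one at a time, the $i$th martingale difference is therefore at most $C\sqrt{n/(n-i+1)}$. Azuma's inequality bounds the probability of a deviation $\varepsilon n$ by $2\exp(-c\varepsilon^2n/\log n)$, which is summable. Finally, obtain $\Pi_n$ from $X_n$ by adding or deleting $D$ points, with $\mathbb ED\le\sqrt n$. Then $\mathbb E|G(\Pi_n)-G(X_n)|\le C\,\mathbb E(D+\sqrt{nD})=O(n^{3/4})$. □

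## 3. The Drift of the Shortest Tour

An *admissible sequence* consists of squares $\Omega_k$, of any orientation and with area tending to infinity, and numbers $h_k\to0$. Let $Z_k$ be uniform in $\Omega_k$ and independent of $\Pi$. Put
$$W_k=\Omega_k-Z_k,\qquad F^k(X)=F_{h_k}(X\cap W_k),\qquad T^k(X)=T_{h_k}(X\cap W_k).$$
The square $W_k$ contains any given bounded set with probability tending to one.

### 3.1. Mean Insertion Costs

For a finite set $Y$, let
$$\Phi_k(Y)=\mathbb E\bigl[F^k(\Pi\cup Y)-F^k(\Pi)\bigr].$$
The distance from a point of $W_k$ to $\Pi\cap W_k$ has a Gaussian tail. By Lemma 2(i), the difference in brackets thus has $L^2$ norm at most $C\,\#Y$, even given $W_k$.

**Proposition 1.** *For every finite $Y$, the sequence $\Phi_k(Y)$ converges, and the limit is the same for all admissible sequences.*

*Proof.* Let $\mathbf Y$ consist of one uniform point from each of the disks $B(y,\eta)$, $y\in Y$, where $\eta$ is so small that they are disjoint. By Lemma 2(i), $|\mathbb E\Phi_k(\mathbf Y)-\Phi_k(Y)|\le2\eta\,\#Y+o(1)$. It therefore suffices to treat $\mathbb E\Phi_k(\mathbf Y)$.

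Take a square cell of side $b$ containing these disks, and tile the plane by its translates by $z\in b\mathbb Z^2$. The law of $\Pi\cup(\mathbf Y+z)$ has density
$$\psi_z=\prod_{y\in Y}\frac{\#(\Pi\cap B(y+z,\eta))}{\pi\eta^2}$$
with respect to that of $\Pi$. The $\psi_z$ are independent, with mean one and a common finite variance $\gamma^2$.

Let $D_{k,z}(\Pi)$ be the mean of $F^k(\Pi\cup(\mathbf Y+z))-F^k(\Pi)$ given $\Pi$. These functions are bounded in $L^2$, so every subsequence has a further subsequence along which $D_{k,0}$ converges weakly to some $D$. The laws of $W_k$ and $W_k-z$ merge in total variation, so $D_{k,z}$ converges weakly to $D_z=D(\Pi-z)$. We must show that $\phi=\mathbb ED$ is the same for all such limits.

Let $\Lambda$ be a square of $l^2$ cells. Form $\Pi^u$ from $\Pi$ by adding an independent copy of $\mathbf Y+z$ in each cell of $\Lambda$, independently with probability $u$. Its density is $R_u=\prod_z(1-u+u\psi_z)$. Let $R_{u,z}$ be this product without the factor $z$. For fixed $t$ and $u\le t/l$,
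$$\|R_u\|_2^2=(1+u^2\gamma^2)^{l^2}\le e^{t^2\gamma^2},\qquad \|R_u-R_{u,z}\|_2\le u\gamma e^{t^2\gamma^2/2}.\tag{3}$$
Differentiating in $u$ gives $\frac{d}{du}\mathbb EF^k(\Pi^u)=\sum_z\mathbb E[R_{u,z}D_{k,z}]$. Hence
$$\lim_k\mathbb E\bigl[F^k(\Pi^{t/l})-F^k(\Pi)\bigr]=\int_0^{t/l}\sum_z\mathbb E[R_{u,z}D_z]\,du .\tag{4}$$
By the mean ergodic theorem, $l^{-2}\sum_zD_z\to\phi$ in $L^2$. Together with (3) and $\mathbb ER_u=1$, this shows that (4) equals $tl(\phi+o(1))$ as $l\to\infty$.

On the other hand, apply (2) to both sets on the left of (4). They agree outside $\Lambda$, and the distance $r$ has mean $O(l)$. So (4) is within $C_0l$ of
$$A(t,l)=\mathbb E\bigl[L(\Pi^{t/l}\cap\Lambda)-L(\Pi\cap\Lambda)\bigr],$$
where $C_0$ depends only on $b$. The quantity $A(t,l)$ does not involve the admissible sequence. Any two values of $\phi$ thus differ by at most $2C_0/t$, and $t$ is arbitrary. □

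### 3.2. Frequencies of Subpaths

For $\mathbf x=(x_1,\dots,x_m)$, put $x_0=0$ and $\Pi_{\mathbf x}=\Pi\cup\{x_0,\dots,x_m\}$. Let $p_k(\mathbf x)$ be the probability that $x_0,\dots,x_m$ is a subpath of $T^k(\Pi_{\mathbf x})$. The Mecke formula (Last and Penrose 2017, Theorem 4.4) expresses the mean of a sum over tuples of distinct points of $\Pi$ as an integral over tuples added to $\Pi$. It gives
$$\mathbb E\,S_g\bigl(T_{h_k}(\Pi\cap\Omega_k)\bigr)=\tfrac12\,\mathrm{area}(\Omega_k)\int g\,p_k\,d\mathbf x\tag{5}$$
for bounded measurable $g$.

**Definition 2.** An *$\eta$-splitting* of $\mathbf x$ is a union $Y=Y_0\cup\dots\cup Y_m$ of nonempty finite sets with $L(Y_i\cup\{x_i\})\le\eta$.

The next lemma, proved in Appendix A, says that a fine splitting rarely changes the nearby edges.

**Lemma 4.** *Let $K\subset\mathbb R^{2m}$ be compact and $\varepsilon>0$. There are $R,\eta>0$ and events $G_k(\mathbf x)$ with*
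$$\limsup_k\int_K\bigl(1-\mathbb P(G_k(\mathbf x))\bigr)\,d\mathbf x\le\varepsilon$$
*such that, for each $N$ and all large $k$, the following hold on $G_k(\mathbf x)$.*

*(i) The neighbors of $x_1,\dots,x_m$ in $T^k(\Pi_{\mathbf x})$ lie in $B(0,R)$.*

*(ii) For every $\eta$-splitting $Y$ with at most $N$ points, $T^k(\Pi\cup Y)$ visits each $Y_i$ consecutively. After each $Y_i$ is contracted to $x_i$, the points $x_1,\dots,x_m$ have the same neighbors as in $T^k(\Pi_{\mathbf x})$.*

**Proposition 2.** *The functions $p_k$ converge in $L^1$ on bounded sets. The limit $p$ is rotation invariant and does not depend on $f$ or on the admissible sequence.*

*Proof.* Since $0\le p_k\le1$, we may work on a compact set $K$ on which no three of $x_0,\dots,x_m$ are collinear.

*The splittings.* For $1\le i<m$, let $e_i(z)=(z-x_i)/\|z-x_i\|$. Let $u_i$ be the unit vector along $e_i(x_{i-1})+e_i(x_{i+1})$, and put $g_i(z)=\langle u_i,e_i(z)\rangle$. Let $u_0$ be a unit normal to $x_1-x_0$. Then
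$$g_i(x_{i-1})=g_i(x_{i+1}),\qquad c_i:=\langle\nabla g_i(x_{i-1}),u_{i-1}\rangle\ne0 .$$
The second relation holds because neither $u_{i-1}$ nor $u_i$ is parallel to $x_i-x_{i-1}$.

For a small $\zeta>0$ and a sign $\chi$, let $Y^\chi$ consist of
$$x_0+\chi\zeta u_0,\qquad\text{the twins }\ x_i\pm\zeta^{i+1}u_i\quad(1\le i<m),\qquad x_m .$$
Let $\tilde Y^\chi$ be the same set with the twin $y^*=x_{m-1}+\zeta^mu_{m-1}$ moved by $\tau w$, where
$$\tau=\zeta^{3m},\qquad w=\frac{e_{m-1}(x_m)-e_{m-1}(x_{m-2})}{\|e_{m-1}(x_m)-e_{m-1}(x_{m-2})\|^2}.$$
We work on $G_k(\mathbf x)$, taking first $\zeta$ small and then $k$ so large that $|h_k|\le\tau\zeta$. The threshold for $\zeta$ and the implied constants below depend on $\mathbf x$ and $\Pi\cap B(0,R)$, but not on $k$.

*The order of the twins.* In each of the four optimal tours, the twins of $x_i$ are consecutive. Let $z$ and $z'$ be their outside neighbors. Attaching $z$ to the positive twin, rather than the negative one, changes the objective by
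$$-2\zeta^{i+1}\bigl(g_i(z)-g_i(z')+O(\zeta^{i+1})\bigr).\tag{6}$$
The error term absorbs the effects of $\tau$ and $h_k$. Call $i$ *regular* if the neighbors of $x_i$ in $T^k(\Pi_{\mathbf x})$ are $x_{i-1}$ and $x_{i+1}$.

Suppose that $i$ is not regular. The function $g_i$ is determined by $x_{i-1},x_i,x_{i+1}$, and its level sets are null. For almost every $(\mathbf x,\Pi)$, it therefore takes different values on every pair of points other than $\{x_{i-1},x_{i+1}\}$. By (6), the twins of $x_i$ are attached in the same way in all four tours.

Suppose that $i$ is regular. The neighbor on the side of $x_{i-1}$ is $z=x_{i-1}+\chi_{i-1}\zeta^iu_{i-1}$ for a sign $\chi_{i-1}$, where $\chi_0=\chi$. The other neighbor is $z'=x_{i+1}+O(\zeta^{i+2})$. Thus
$$g_i(z)-g_i(z')=\chi_{i-1}c_i\zeta^i+O(\zeta^{i+1}).$$
By (6), the twin attached to $z'$ has sign $\chi_i=-\chi_{i-1}\,\mathrm{sgn}\,c_i$.

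So a regular pair relays the sign it receives, and an irregular pair ignores it. The order of the last pair depends on $\chi$ exactly when all indices are regular, that is, when $x_0,\dots,x_m$ is a subpath.

*Reading the last pair.* Let $z^\chi$ be the contracted outside neighbor of $y^*$, which is the same for $Y^\chi$ and $\tilde Y^\chi$. Evaluate each of these two optimal tours on the other point set. Since $w\perp u_{m-1}$, we obtain
$$\Delta^\chi:=\frac{F^k(\Pi\cup\tilde Y^\chi)-F^k(\Pi\cup Y^\chi)}{\tau}=-\langle w,e_{m-1}(z^\chi)\rangle+O(\zeta).$$
If $x_0,\dots,x_m$ is not a subpath, then $z^+=z^-$. If it is, then $z^+=x_{m-2}$ and $z^-=x_m$, for a choice of the sign of $u_0$ that depends only on $\mathbf x$. Hence $\Delta^+-\Delta^-$ equals the indicator of the subpath up to $O(\zeta)$.

Whenever $W_k$ contains the four sets, Lemma 2(i) gives $|\Delta^\chi|\le2\|w\|+C$. The complementary event contributes $o(1)$ to $\mathbb E\Delta^\chi$ as $k\to\infty$. Since $\varepsilon$ in Lemma 4 is arbitrary, bounded convergence yields
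$$\lim_{\zeta\to0}\ \limsup_k\int_K\Bigl|\,p_k-\frac{\Phi_k(\tilde Y^+)-\Phi_k(Y^+)-\Phi_k(\tilde Y^-)+\Phi_k(Y^-)}{\tau}\Bigr|\,d\mathbf x=0 .$$
For fixed $\zeta$, the quotient converges boundedly by Proposition 1. So $(p_k)$ is Cauchy in $L^1(K)$.

Two admissible sequences can be interleaved, so they have the same limit. Taking $h_k=0$ removes the dependence on $f$. The shortest tour is almost surely unique, so rotating the squares shows that $p$ is rotation invariant. □

Let $\nu_m$ be the measure with density $p/2$.

**Corollary 1.** *The measure $\nu_m$ is a probability measure, and the following hold.*

*(i) For continuous, compactly supported $f$ and $\varepsilon>0$, there is $\delta>0$ such that, with probability tending to one, every tour $T$ on $\Pi_n$ with $|T|\le L(\Pi_n)+\delta n$ satisfies $|S_f(T)/n-\nu_m(f)|\le\varepsilon$.*

*(ii) Almost surely, $S_g(T_n)/n\to\nu_m(g)$ for every asymptotically shortest sequence and every continuous $g$ of at most linear growth.*

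*Proof.* We may assume $|f|\le1$. By (5) and Proposition 2, there is $h_0>0$ such that $\mathbb ES_f(T_h(\Pi_n))/n$ is within $\varepsilon/3$ of $\nu_m(f)$ for $h=\pm h_0$ and all large $n$. Since $F_h\ge L+hS_f(T_h)$,
$$\mathbb E[F_h(\Pi_n)-L(\Pi_n)]\ge n\bigl(h\,\nu_m(f)-h_0\varepsilon/3\bigr).$$
Every tour satisfies $hS_f(T)\ge F_h-|T|$. Apply Lemma 3 to $F_h$ and $L$, and use both signs of $h$. This gives (i) with $\delta=h_0\varepsilon/3$. It also gives (ii) for a countable dense family of compactly supported functions.

By Lemma 2(iii), the edges of $T_n$ longer than $R$ have total length at most $Cn/\sqrt R+o(n)$. The lengths of the $m$-subpaths are therefore uniformly integrable. Hence $\nu_m$ has mass one and a finite first moment, and (ii) holds in full. □

### 3.3. Proof of Theorem 1

The measures $\nu_m$ are consistent and stationary, because the empirical measures of a cyclic tour are. They define a rotation-invariant process $(\xi_j)_{j\in\mathbb Z}$ with $\xi_0=0$ and stationary integrable increments. Corollary 1(ii) gives the limit $d_m=\mathbb E\|\xi_m\|$. By the ergodic theorem, $\xi_j/j$ tends to one random vector $\omega$ as $j\to\pm\infty$, almost surely and in $L^1$. We must show that $\omega=0$.

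Suppose otherwise. By rotation invariance, the support of $\omega$ contains $\lambda\mathbf e_1$ and $\lambda\mathbf e_2$ for some $\lambda>0$, where $\mathbf e_1,\mathbf e_2$ is the standard basis. Put $\alpha=\mathbb P(\|\omega-\lambda\mathbf e_1\|<\lambda/10)>0$.

Say that a path is of *class* $i\in\{1,2\}$ if $\|\xi_m/m-\lambda\mathbf e_i\|<\lambda/5$. Call it *steady* if
$$\|\xi_j-j\xi_m/m\|\le A+\lambda|j|/10\qquad\text{for all }|j|\le M .$$
Choose $m$ and then $A$ so large that each class has probability greater than $\alpha/2$, and that steadiness fails with probability at most $\alpha/20$ for every $M$.

Let $T$ be the shortest tour on $\Pi_n$. A *root* is a point of $T$ with a direction of travel. We apply the two definitions to the displacements along $T$ from the root. Divide $Q_n$ into blocks of integer side $s$, where $\sqrt n$ is a multiple of $s$. Let $N_i(\Lambda)$ be the number of roots of class $i$ in the block $\Lambda$.

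*Both classes occur in most blocks.* If a block adjacent to $\Lambda$ is nonempty, the tour $T'$ of Lemma 2(ii) is within $23s$ of the shortest tour on $\Pi\cap\Lambda$. Each class is an open set of shapes. By Corollary 1(i), $T'$ has at least $\alpha s^2$ subpaths of each class, with probability tending to one as $s\to\infty$, uniformly in $n$ and $\Lambda$.

These are subpaths of $T$, with at most $2m$ exceptions for each edge of $T$ that leaves $\Lambda$. An edge between blocks is either longer than $\sqrt s$ or has both ends within $\sqrt s$ of a block boundary. The mean number of such edges is thus $O(n/\sqrt s)$. We can therefore fix $s$ so that, for all large $n$,
$$\mathbb E\sum_\Lambda\min\{N_1(\Lambda),N_2(\Lambda)\}\ge\alpha n/2 .\tag{7}$$

*No block has steady roots of both classes.* Fix $M\ge m$ with $2s+A\le\lambda M/10$. Suppose that a block has two such roots, and place the origin in it. Their arcs $P_1,P_2:[-M,M]\to\mathbb R^2$, interpolated linearly, satisfy
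$$\|P_i(j)-j\lambda\mathbf e_i\|\le0.4\,\lambda M .$$
The first coordinate of $P_1(j)-P_2(j')$ has opposite signs at $j=\pm M$, and the second has opposite signs at $j'=\pm M$. By the Poincaré–Miranda theorem, the arcs meet.

A shortest tour on points in general position is a simple closed curve. So one arc contains an endpoint of the other. But the endpoints of $P_1$ have first coordinate at least $0.6\lambda M$ in absolute value, while on $P_2$ this coordinate is at most $0.4\lambda M$ in absolute value. The same holds with the roles exchanged, so such roots cannot exist.

It follows that the sum in (7) is at most the number of unsteady roots. By (5) and Proposition 2 for subpaths with $2M$ edges, the mean of that number is at most $2n(\alpha/20+o(1))$. This contradicts (7). □

## 4. Heuristic and Optimal Mission Times

The three propositions of this section together prove Theorem 2.

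**Proposition 3.** *The limit $\kappa$ exists, and $\kappa\to0$ as $V_v\to\infty$ with $V_c$ and $a$ fixed.*

*Proof.* Regard $\mathrm{CVP}$ as a function of the shape of an $m$-subpath. Cut the order at every $m$th target, apply (1), and average over the $m$ offsets. This gives
$$-O(m\sqrt n)\le \frac{S_{\mathrm{CVP}}(T_n)}{m}-H(T_n)\le\frac{naV_v}{mV_c}+O(m\sqrt n).$$
By Corollary 1(ii), $H(T_n)/n$ converges to $\kappa=\lim_m\nu_m(\mathrm{CVP})/m$, and $\kappa\le\nu_m(\mathrm{CVP})/m$ for every $m$.

As $V_v\to\infty$, the Carrier can wait at $x_0$ while the Vehicle serves $x_1,\dots,x_{m-1}$ in vanishing time. Hence $\mathrm{CVP}(x_0,\dots,x_m)\to\|x_m-x_0\|/V_c$. Dominated convergence gives $\limsup\kappa\le d_m/(mV_c)$, and Theorem 1 completes the proof. □

Lemma 1 also gives $\kappa\ge\lim_md_m/(mV_c)$ for every $V_v$. Thus Theorem 2(i) is equivalent to the absence of drift.

From now on, rescale time so that $V_c=1$, and write $v>1$ for the speed of the Vehicle. The lower bound below uses the tube-area argument of Carlsson and Song (2018); see also Mosconi and Tilli (2005).

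**Proposition 4.** *The limit $\kappa^*$ exists, and $\kappa^*\sqrt{2v}\to1$ as $v\to\infty$ with $a$ fixed.*

*Proof.* Let $G(X)$ be the optimal time for the targets $X$ when the mission starts and ends at $0$. Then $t_n^*=G(X_n)+O(\sqrt n)$. The function $G$ is monotone, and adding a target $y$ costs at most $2(\mathrm{dist}(y,X)+av)$. By Lemma 3, it suffices to study $g(n)=\mathbb EG(\Pi_n)$. Covering $Q_n$ by squares of side $s$ gives
$$g(n)\le\lceil\sqrt n/s\rceil^2\bigl(g(s^2)+2s\bigr).$$
Letting $n\to\infty$ and then $s\to\infty$ shows that $g(n)/n$ converges.

Put $w=\sqrt{2v}$. For the upper bound, let the Carrier follow the midlines of lanes of width $w$, and cut the lanes into cells of length one. Give a target at distance $y$ from the midline a time slot of length $2(y+1)/v$, which is at most $a$ for large $v$. Let $\Sigma$ be the sum of the slots in a cell. The Carrier crosses the cell at constant speed in time $\max\{1,\Sigma\}$, and each sortie fits into its slot. As $v\to\infty$,
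$$\mathbb E\Sigma=1+2w/v\to1,\qquad\mathrm{Var}\,\Sigma\le w(w+2)^2/v^2\to0 .$$
There are $n/w+O(\sqrt n)$ cells, so $\kappa^*\le(1+o(1))/w$.

For the lower bound, take an optimal mission on $\Pi_n$, of duration $t$. The distances from the targets to the path of the Carrier sum to at most $vt/2$. The $r$-neighborhood of a curve of length at most $t$ has area at most $2rt+\pi r^2$.

Tile $Q_n$ by cells of side $s$, and let $D$ be the sum over cells of the positive part of the count minus $s^2$. Then $\mathbb ED\le n/s$, and at most $2(r+2s)t+\pi(r+2s)^2+D$ targets lie within $r$ of the path. Integrate the number of remaining targets over $0\le r\le w/2$, take means, and let $n\to\infty$. We obtain
$$\frac{v\kappa^*}{2}\ge\frac w2\Bigl(1-\frac1s\Bigr)-\kappa^*\Bigl(\frac{w^2}4+2sw\Bigr).$$
Thus $\kappa^*\ge(1-1/s)/(w+4s)$ for every positive integer $s$, which completes the proof. □

**Proposition 5.** *For every $v>1$ and $0<a<\infty$, we have $\kappa^*<\kappa$.*

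The proof is in Appendix B.

## 5. Conclusions

We have shown that asymptotically shortest tours on uniform random points in a square have no drift. On such points, with finite autonomy, this is exactly the property that lets the two-stage heuristic profit without bound from a faster Vehicle. The heuristic still loses a constant factor at every speed ratio above one, and all asymptotically shortest tours lose the same factor. Closing the gap therefore requires orders that are longer as tours by a constant factor.

Our argument gives no rate for $d_m/m$, and Proposition 1 is specific to the plane. It remains open whether $d_m=O(\sqrt m)$, and whether $\kappa/\kappa^*$ stays bounded as the Vehicle becomes faster.

## Appendix

### A. Proof of Lemma 4

Choose $r$ so that $B(0,r)$ contains every $1$-splitting of every $\mathbf x\in K$.

*Step 1: Long edges.* Call a unit lattice square a *trap* if it contains exactly five points of $\Pi$, one within $10^{-4}$ of each vertex of a fixed regular pentagon of circumradius $10^{-2}$ about its center. Let $E_R$ be the event that $W_k\supset B(0,R)$ and that every disk of radius $R^{1/3}$ centered at distance $R/2$ from $0$ contains a trap. Traps occur independently with positive probability, so a union bound gives $\lim_R\lim_k\mathbb P(E_R)=1$.

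We claim that, on $E_R$ and for large $R$ and $k$, every finite $Y\subset B(0,r)$ has all its neighbors in $T^k(\Pi\cup Y)$ inside $B(0,R)$. Otherwise, an edge from $Y$ crosses the circle of radius $R/2$, and there is a trap within $R^{1/3}$ of the crossing. Inserting a point of this trap into the edge costs $O(R^{-1/3})$.

Orient the tour, and suppose that three edges enter the five trap points from outside. Two of them, $z_1y_1$ and $z_2y_2$, start in directions at most $120^\circ$ apart as seen from the center. Replacing them by $z_1z_2$ and $y_1y_2$ gives a tour that is shorter by at least $1-\sqrt3/2-0.08>0.05$. This is impossible for small $h_k$.

So at most two edges enter, and three trap points are consecutive. Removing the middle one saves at least an absolute constant. Moving it into the long edge improves the objective when $R$ and $k$ are large, which proves the claim. Fix such an $R$ with $\lim_k\mathbb P(E_R^c)\,\mathrm{vol}(K)\le\varepsilon/2$.

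*Step 2: The events.* Let $V=\Pi_{\mathbf x}\cap B(0,R)$. The *type* $\sigma$ of a tour on $\Pi_{\mathbf x}\cap W_k$ is its set of edges at $x_1,\dots,x_m$, where these points are recorded by their indices. Consider the finitely many types with all vertices in $V$.

Let $\ell_\sigma(\mathbf x)$ be the total length of $\sigma$. Let $B_\sigma$ be the minimum, over tours of type $\sigma$, of the part of the objective that does not involve $x_1,\dots,x_m$. Then $B_\sigma$ does not depend on $\mathbf x$, and the best objective within the type is $B_\sigma+\ell_\sigma(\mathbf x)+O(|h_k|)$.

Let $G_k(\mathbf x)$ be the event that $E_R$ holds and

(a) $\|z-x_i\|+\|x_i-z'\|-\|z-z'\|\ge\delta$ for all $0\le i\le m$ and all $z,z'\in V\setminus\{x_i\}$, including $z=z'$;

(b) the finite values $B_\sigma+\ell_\sigma(\mathbf x)$ differ pairwise by at least $\delta$.

Condition (a) holds for small $\delta$ at almost every $(\mathbf x,\Pi)$. For (b), let $\sigma\ne\sigma'$. The function $\ell_\sigma-\ell_{\sigma'}$ is real analytic on the connected set where all points are distinct. It is not constant, because it fails to be differentiable where only the two ends of an edge of $\sigma\triangle\sigma'$ coincide. Its level sets are therefore null, and
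$$\sup_{c\in\mathbb R}\ \mathrm{vol}\{\mathbf x\in K:|\ell_\sigma(\mathbf x)-\ell_{\sigma'}(\mathbf x)-c|<\delta\}\to0\quad\text{as }\delta\to0 .$$
This bound does not involve $k$. By bounded convergence in $\Pi$, a small $\delta$ gives the required estimate for $G_k(\mathbf x)$. Assertion (i) follows from Step 1.

*Step 3: Splittings.* Let $\eta\le1$ be small compared with $\delta/m$. Suppose that $T^k(\Pi\cup Y)$ visits $Y_i$ in two or more maximal runs. By Step 1, the outside neighbors of one run are within $\eta$ of points of $V\setminus\{x_i\}$. Cut this run out and reinsert it next to a point of $Y_i$ in another run. By (a), this saves $\delta-O(\eta)$ and changes at most six edges, a contradiction for large $k$.

So each $Y_i$ is visited consecutively. Contracting the sets $Y_i$, or expanding the points $x_i$ into them, increases the objective by at most $(m+1)\eta+CN|h_k|$. The contracted tour is thus within $\delta/2$ of optimal for large $k$. By (b), it has the type of $T^k(\Pi_{\mathbf x})$. □

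### B. Proof of Proposition 5

We find a configuration that occurs in the shortest tour with positive frequency and that the CVTSP can serve faster in another order.

Take $m=2$, $h_k=0$, and $\Omega_k=Q_k$. Choose a compact set $K$ of noncollinear triples $(0,x_1,x_2)$ with $\int_Kp>0$, and apply Lemma 4 with $\varepsilon=\frac12\int_Kp$. There is $c_0>0$ such that, for each large $k$, some $\mathbf x\in K$ satisfies
$$\mathbb P\bigl(G_k(\mathbf x)\text{ holds and }x_0,x_1,x_2\text{ is a subpath}\bigr)\ge c_0 .\tag{8}$$

*The configuration.* Let $\ell=\min\{\eta/10,\ \frac12\min_K\|x_1\|\}$. Use coordinates in which the segment from $x_0$ to $x_1=(\ell,0)$ runs rightward along the first axis. Define four sites
$$A_1=(-\theta,0),\qquad q=(0,\theta),\qquad A_2=(\theta,0),\qquad A_3=x_1 .$$
Place $J=\lceil6v\rceil$ targets within $\zeta$ of $q$, place $N$ targets within $\zeta$ of each $A_i$, and move $x_2$ by less than $\zeta$.

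The constants are chosen uniformly over $K$, in the following order. First, $\theta$ is small, with $\Gamma^J\theta\le\min\{\ell,a\}$ for $\Gamma=(v+5)/(v-1)$. Next, $\rho=\theta/100$, and $N$ satisfies $N\rho/(2v)>2av+1$. Finally, $\zeta$ is small. The resulting set is an $\eta$-splitting in which $Y_1$ consists of the four groups.

*Its order in the tour.* First let $\zeta=0$. The order $x_0,A_1,q,A_2,A_3,x_2$ exceeds the length of $x_0,x_1,x_2$ by $(2\sqrt2-2)\theta$. An order that visits $A_1$, $q$, or $A_2$ after $A_3$ has excess at least $c-2\theta$, where $c>0$ depends only on $K$ and $\ell$, by noncollinearity. Any other order takes a leftward step before reaching $A_3$ and has excess at least $2\theta$. So for small $\theta$ and $\zeta$, a shortest path from $x_0$ to $x_2$ visits the groups in the order $A_1,q,A_2,A_3$.

Let $\mathcal G$ be the bounded open set of shapes of all such sequences, over all $\mathbf x\in K$. They have $m'=3N+J+1$ edges. By (8) and Lemma 4, the subpath probability for $m'$ edges has integral at least $c_0(\pi\zeta^2)^{m'}/(N!^3J!)$ over $\mathcal G$. Thus $\nu_{m'}(\mathcal G)>0$. By Corollary 1(ii), the shortest tour on $X_n$ almost surely contains $\Omega(n)$ disjoint subpaths with shapes in $\mathcal G$.

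*The time spent on it.* Take an optimal CVP solution for the tour order, and one of these subpaths that avoids the edge where the tour is opened. Reverse time if necessary, so that $A_1$ comes first.

The group at $A_i$ has a sortie that takes off within $\rho$ of $A_i$. Otherwise its sorties would last at least $N\rho/(2v)$ in total. The Carrier alone could go from the first take-off point through the group to the last landing point in time $2av+1$, which is less.

Let $t_1\le t_2\le t_3$ be the times of these take-offs. All sorties to the group at $q$ lie in $[t_1,t_2]$. If one of them takes off within $\theta/2$ of $q$, the Carrier reaches height $\theta/2$, so $t_2-t_1\ge\sqrt5\,\theta-2\rho$. If none does, then $t_2-t_1\ge J(\theta/2-\zeta)/v\ge\sqrt5\,\theta$. Also $t_3-t_2\ge\ell-\theta-2\rho$. Hence
$$t_3-t_1\ge\ell+(\sqrt5-1)\theta-4\rho .\tag{9}$$

*A faster schedule.* Replace the mission on $[t_1,t_3]$ as follows. The Carrier goes to $A_1$, follows the axis to $A_3$, and continues to its old position at time $t_3$. It visits the required targets near each $A_i$ itself.

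The Vehicle serves the group at $q$ after the Carrier leaves $A_2$. For $0\le j<J$, it takes off at abscissa $x=\Gamma^j\theta$ and lands at $\Gamma x$. The flight has length at most $(\Gamma+5)x=v(\Gamma-1)x$ and duration at most $a$, so the Carrier is never delayed.

The new schedule takes at most $\ell+\theta+2\rho+6N\zeta$. By (9), it saves at least $(\sqrt5-2)\theta-6\rho-6N\zeta\ge\theta/10$. Disjoint subpaths use disjoint time intervals, so the savings add up to $\Omega(n)$. Therefore $\kappa^*<\kappa$. □

## References

M. Aizenman, A. Burchard, C. M. Newman, and D. B. Wilson. Scaling limits for minimal and random spanning trees in two dimensions. *Random Structures & Algorithms*, 15:319–367, 1999.

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

D. Aldous and J. M. Steele. Asymptotics for Euclidean minimal spanning trees on random points. *Probability Theory and Related Fields*, 92:247–258, 1992.

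J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55:299–327, 1959.

J. G. Carlsson and S. Song. Coordinated logistics with a truck and a drone. *Management Science*, 64(9):4052–4069, 2018.

P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711, 2021.

G. Erdoğan and E. A. Yıldırım. Exact and heuristic algorithms for the carrier-vehicle traveling salesman problem. *Transportation Science*, 55(1):101–121, 2021.

W. Fan. Asymptotic scaling of planar covering routes. arXiv:2612.20384, 2026.

L. Few. The shortest path and the shortest road through n points. *Mathematika*, 2:141–144, 1955.

A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. *Random Structures & Algorithms*, 51(3):375–403, 2017.

C. Gambella, A. Lodi, and D. Vigo. Exact solutions for the carrier-vehicle traveling salesman problem. *Transportation Science*, 52(2):320–330, 2018.

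E. Garone, R. Naldi, A. Casavola, and E. Frazzoli. Cooperative mission planning for a class of carrier-vehicle systems. In *Proceedings of the 49th IEEE Conference on Decision and Control*, pages 1354–1359, 2010.

E. Garone, R. Naldi, and A. Casavola. Traveling salesman problem for a class of carrier-vehicle systems. *Journal of Guidance, Control, and Dynamics*, 34(4):1272–1276, 2011.

J. L. Jacobsen, N. Read, and H. Saleur. Traveling salesman problem, conformal invariance, and dense polymers. *Physical Review Letters*, 93:038701, 2004.

R. M. Karp. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Mathematics of Operations Research*, 2(3):209–224, 1977.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

S. J. N. Mosconi and P. Tilli. Γ-convergence for the irrigation problem. *Journal of Convex Analysis*, 12(1):145–158, 2005.

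S. Poikonen and B. Golden. The mothership and drone routing problem. *INFORMS Journal on Computing*, 32(2):249–262, 2020.

W. T. Rhee and M. Talagrand. Martingale inequalities and NP-complete problems. *Mathematics of Operations Research*, 12(1):177–181, 1987.

J. M. Steele. *Probability Theory and Combinatorial Optimization*. SIAM, 1997.

Z.-Y. Su. How to improve on the Efron-Stein inequality. arXiv:2611.31241, 2026.
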